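# Round Lower Bounds for ℓ∞ Regularization via Spectral Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

One spectral clipping solves the Frank–Wolfe subproblem over a spectral-norm ball with a Frobenius regularizer. The SPECTRA framework (Jiang et al., 2026) suggests that clipping the *sign* of the gradient approximately solves the same subproblem with an $\ell_\infty$ regularizer. We study how good such an approximation can be in the worst case over $n\times n$ gradients.

(i) The clipped sign is a descent direction whenever the threshold $c$ exceeds $n/4$. For $n\ge10$, it can be an ascent direction for every $c\le (n-2)/4$.

(ii) Our main result covers methods that start from the gradient alone and apply $k$ rounds of arbitrary odd coordinate-wise maps and arbitrary spectral operations. When the spectral radius is $\sqrt n$ times the entry bound, we construct a gradient on which all these methods obtain at most a fraction $O(k)\,n^{-\Omega(1/\log(k+1))}$ of the optimal decrease. A constant fraction therefore needs $2^{\Omega(\sqrt{\log n})}$ rounds, asymptotically more than any power of $\log n$, while $O(\sqrt n)$ rounds suffice.

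(iii) For the same methods, in dimension $2^{O(\log^2(k+1))}$, the $O(1/k)$ rate of splitting algorithms for principal component pursuit is optimal.

## 1. Introduction

Coordinate-wise optimizers such as Signum (Bernstein et al., 2018) control the largest entry of an update. Spectral optimizers such as Muon (Jordan et al., 2024) control its largest singular value. Several recent methods compose the two operations in order to obtain both effects.

SPECTRA (Jiang et al., 2026) clips the singular values of the update of a base optimizer. For momentum SGD, its authors prove that this is an exact composite Frank–Wolfe step with a Frobenius regularizer. They also derive one-step solutions for other separable functions of the singular values. For large-batch training they recommend Spectra-Signum, which they interpret heuristically as an approximate step for an $\ell_\infty$ regularizer. OLion (Wang et al., 2026) aims at the same geometry by orthogonalizing first and taking signs afterwards.

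However, little is known about the quality of these approximations. The strongest negative result we know is due to Smirnova and Kravatskiy (2026), who show that three fixed compositions of the sign and the polar factor can ascend. This leaves the natural repairs open. One could clip instead of orthogonalizing, choose better nonlinearities, or alternate the two operations several times. Newton–Schulz iterations approximate a spectral map at logarithmic depth, so one might expect logarithmically many alternations to suffice.

**Contributions.** We show that none of these repairs gives a constant-factor guarantee in all dimensions.

**1) Sharp Descent Threshold.** For $n\times n$ matrices with $n\ge10$, the clipping threshold above which the clipped sign always descends lies between $(n-2)/4$ and $n/4$ (Theorem 3.1).

**2) Limits of Post-Clipping.** An odd coordinate-wise map followed by an arbitrary singular value map obtains, in the worst case, only an $O(n^{-1/4})$ fraction of the optimal decrease (Theorem 3.3).

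**3) A Lower Bound for Any Number of Rounds.** Our main result, Theorem 4.1, bounds every $k$-round method in the sense of Definition 2.1, even if its nonlinearities are tuned to the input. Polylogarithmically many rounds do not give a constant-factor approximation.

**4) Optimality of Splitting Methods.** The dual of the subproblem is principal component pursuit. In the same model and in sufficiently high dimension, we determine its optimal convergence rate up to a constant (Theorem 5.2).

All results are worst-case statements about exact gradients. They contradict neither the theorems nor the experiments of Jiang et al. (2026).

**Notations.** For $X\in\mathbb R^{m\times n}$, we write $\|X\|_2$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|X\|_\infty$ and $\|X\|_1$ are entrywise. We set $q=\min(m,n)$, and logarithms are in base 2. A matrix is *ternary* if its entries lie in $\{0,\pm1\}$.

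The closest work is compared after the theorems. Appendix A gives further context, and the remaining appendices contain all proofs.

## 2. Preliminaries and Setup

Let $X=\sum_i\sigma_iu_iv_i^T$ be an SVD. For a real function $h$ with $h(0)=0$, the *singular value map* is $h(X)=\sum_ih(\sigma_i)u_iv_i^T$. Spectral clipping $\operatorname{clip}^{\rm sp}_c$ uses $h(\sigma)=\min(\sigma,c)$. Soft spectral clipping $H_c$ uses $h(\sigma)=c\sigma/\sqrt{c^2+\sigma^2}$. Entrywise clipping to $[-c,c]$ is denoted by $\operatorname{clip}^{\rm cw}_c$.

Given the update $U_k$ of a base optimizer, SPECTRA performs
$$X_{k+1}=(1-\lambda\eta_k)X_k-\alpha\eta_k\operatorname{clip}^{\rm sp}_{c_k}(U_k),\qquad \alpha,\eta_k>0,\ \lambda\ge0. \tag{1}$$

**The Subproblem.** Section 3.1 of Jiang et al. (2026) considers
$$F^\star=\min_{\|X\|_2\le D_2}\Big\{F(X):=\langle G,X\rangle+\frac b2\|X\|_\infty^2\Big\}. \tag{2}$$
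We work with a scale-free version. For $G\ne0$ and $1\le c\le\sqrt{mn}$, define
$$\|X\|_{(c)}=\max\big(\|X\|_\infty,\|X\|_2/c\big),\qquad \mathrm{OPT}_c(G)=\max_{\|X\|_{(c)}\le1}\langle G,X\rangle .$$
The *quality* of a direction $X\neq0$ is
$$\rho_c(G,X)=\frac{\langle G,X\rangle}{\mathrm{OPT}_c(G)\,\|X\|_{(c)}}\le1,$$
and the quality of $0$ is $0$. Our general bounds depend on
$$\omega=\min\big(c,\ \sqrt{mn}/c,\ \sqrt q\big).$$
For square matrices, $\omega$ is largest at $c=\sqrt n$, where it equals $\sqrt n$.

**The Class of Methods.**

**Definition 2.1.** Let $\mathcal V\subseteq\mathbb R^{m\times n}$ be a linear space.

- $\mathrm{Cw}(\mathcal V)$ consists of all matrices with entries $\phi(X^1_{ij},\dots,X^p_{ij})$, where $p\ge1$, $X^1,\dots,X^p\in\mathcal V$, and $\phi:\mathbb R^p\to\mathbb R$ satisfies $\phi(-x)=-\phi(x)$.
- $\mathrm{Sp}(\mathcal V)$ is the span of all products $X_1X_2^TX_3\cdots X_{2p}^TX_{2p+1}$ with $p\ge0$ and $X_i\in\mathcal V$.

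Set $\mathcal R_0(G)=\operatorname{span}\{G\}$ and $\mathcal R_{k+1}(G)=\mathrm{Cw}(\mathcal R_k(G))+\mathrm{Sp}(\mathcal R_k(G))$. A *$k$-round method* is any rule whose output lies in $\mathcal R_k(G)$.

The functions $\phi$ may be discontinuous, and all functions and coefficients may depend on $G$. One round covers a Signum, AdamW or AdEMAMix update computed from any history in $\mathcal V$. By polynomial interpolation, it also covers every singular value map and the preconditioners of Shampoo (Gupta et al., 2018). In particular, an entire Newton–Schulz loop counts as one round.

Low quality on a subspace implies failure on (2).

**Lemma 2.2.** *Suppose that $\rho_c(G,X)\le\delta$ for all $X$ in a linear space $\mathcal V$. Take $D_2=c$ and $b=\mathrm{OPT}_c(G)$ in (2). Then every feasible $X\in\mathcal V$ satisfies*
$$F(X)-F^\star\ge(1-2\delta)\big(F(0)-F^\star\big).$$

## 3. Post-Spectral Clipping: Descent Threshold and Approximation Quality

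We begin with the rule used by Spectra-Signum.

**Theorem 3.1.**

*(i) For every $G\in\mathbb R^{m\times n}$ and $c>0$,*
$$\langle G,\operatorname{clip}^{\rm sp}_c(\operatorname{sign}G)\rangle\ge\Big(1-\frac{\sqrt{mn}}{4c}\Big)\|G\|_1 .$$

*(ii) For every $n\ge10$, there is $G\in\mathbb R^{n\times n}$ without zero entries such that*
$$\langle G,\operatorname{clip}^{\rm sp}_c(\operatorname{sign}G)\rangle<0\qquad\text{for all }0<c\le(n-2)/4 .$$
*The same $G$ satisfies $\langle G,H_c(\operatorname{sign}G)\rangle<0$ whenever $\sqrt{c^2+4}\le(n-2)/4$.*

**Remark 3.2.** Run Spectra-Signum on the loss $\langle G,X\rangle$ with exact gradients, $X_0=0$, $\lambda\eta_k\le1$, and thresholds in the range of (ii). The momentum is a positive multiple of $G$, so by (1) every later iterate has a larger loss than $X_0$. The recommended threshold after warm-up, $c=10$, lies in both ranges once $n\ge43$.

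**Connection to Muon.** As $c\to0$, the matrix $\operatorname{clip}^{\rm sp}_c(\operatorname{sign}G)/c$ becomes the polar factor of $\operatorname{sign}G$. Smirnova and Kravatskiy (2026) gave a $5\times5$ ascent example for this limit. Theorem 3.1 shows that ascent persists up to thresholds linear in $n$, and it locates the transition to within $1/2$.

### 3.1 Extensions: Arbitrary Base Optimizers and Filters

If $G$ is ternary, then $\mathrm{Cw}(\operatorname{span}\{G\})=\operatorname{span}\{G\}$. Consider (1) on the loss $\langle G,X\rangle$, started at $0$ and without pre-clipping. Every iterate then has the form $h(G)$, for every odd coordinate-wise base optimizer, spectral filter and schedule.

**Theorem 3.3.** *Let $\nu\ge2$ be a power of two, $n=2\nu^4+\nu^3+2$ and $c=\nu^2$. There is a ternary $G\in\mathbb R^{n\times n}$ such that every singular value map $h$ satisfies*
$$\rho_c(G,h(G))\le 6/\nu\le8n^{-1/4}.$$

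## 4. Alternating Methods: A Superpolylogarithmic Lower Bound

We now allow any number of alternations.

**Theorem 4.1.** *For all $m,n,k\ge1$ and $1\le c\le\sqrt{mn}$, there is a nonzero ternary $G\in\mathbb R^{m\times n}$ such that every $X\in\mathcal R_k(G)$ satisfies*
$$\rho_c(G,X)\le4(k+2)\,\omega^{-1/(60\lceil\log(k+3)\rceil)} .$$

For $m=n$ and $c=\sqrt n$, the theorem has three consequences.

- Any fixed number of rounds loses a polynomial factor in $n$.
- Polylogarithmically many rounds lose a factor $n^{\Omega(1/\log\log n)}$.
- Any fixed positive quality requires $2^{\Omega(\sqrt{\log n})}$ rounds.

By Lemma 2.2, the same conclusions hold for the fraction of the optimal decrease attained in (2). With a Frobenius regularizer, the subproblem is solved exactly in one round (Jiang et al., 2026, Proposition 3.1). Within Definition 2.1, that result has no dimension-free extension to the $\ell_\infty$ regularizer, even an approximate one.

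### 4.1 The Construction

The main step is to find a space of matrices on which the two norms test alternating edges of a cycle.

**Lemma 4.2.** *Let $d\ge2$ and $t\ge1$ be integers. Put $N=2^d-1$, $R=2^t$ and $n_0=2^{2d+4t(d+t+2)}$. There are symmetric matrices $Z_j\in\mathbb R^{n_0\times n_0}$, indexed by $j\in\mathbb Z/2N\mathbb Z$, with the following properties, where*
$$Z_j^+=\frac{Z_j+Z_{j+1}}2,\qquad Z_j^-=\frac{Z_j-Z_{j+1}}{2R}.$$

*(a) The $Z_j$ are pairwise orthogonal, and $\|Z_j\|_F^2=\Lambda:=2^{-d}n_0^2$.*

*(b) The matrices $Z_j^\pm$ with $j$ even are ternary and have pairwise disjoint supports.*

*(c) In a common orthonormal basis, the matrices $Z_j^\pm/\sqrt{n_0}$ with $j$ odd are diagonal, ternary and have pairwise disjoint supports.*

For $X=\sum_jx_jZ_j$, put
$$\ell_j^+(x)=x_j+x_{j+1},\qquad \ell_j^-(x)=R(x_j-x_{j+1}).$$
Since $x_jZ_j+x_{j+1}Z_{j+1}=\ell_j^+(x)Z_j^++\ell_j^-(x)Z_j^-$, the lemma gives
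$$\|X\|_\infty=\max_{j\text{ even},\,\pm}|\ell_j^\pm(x)|,\qquad \frac{\|X\|_2}{\sqrt{n_0}}=\max_{j\text{ odd},\,\pm}|\ell_j^\pm(x)|. \tag{3}$$

For a set $I$ of indices and $s\ge1$, let $\mathcal V^s_I$ be the span of the Kronecker products $Z_{j_1}\otimes\dots\otimes Z_{j_s}$ with all $j_i\in I$. Each round moves at most one step along the cycle.

**Lemma 4.3.** $\mathrm{Cw}(\mathcal V^s_I)+\mathrm{Sp}(\mathcal V^s_I)\subseteq\mathcal V^s_{I+\{-1,0,1\}}$.

To see how these lemmas are used, take $G=Z_0^+$, so that the objective is proportional to $x_0+x_1$. By (3), a feasible $x$ changes by at most $1/R$ across each edge. The constant vector $x\equiv1/2$ is feasible. A $k$-round method only produces vectors that vanish beyond distance $k$ from $\{0,1\}$, so its quality is $O(k/R)$. Kronecker powers then amplify this gap.

**Comparisons.** Splitting a chain into even and odd links is a standard device (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Those arguments design the two functions being minimized. Here both norms are fixed, and only $G$ can be chosen. Moreover, the chain must survive every odd nonlinearity, not just gradients and proximal maps. Lemma 4.2 supplies such a chain, with an arbitrarily large ratio $R$ in both norms at once. In contrast to the examples of Smirnova and Kravatskiy (2026), which treat three specific rules with at most three rounds, one gradient defeats all $k$-round rules.

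**Remark 4.4 (Scope).** Theorem 4.1 bounds rounds, not running time. Definition 2.1 excludes random sketches, external masks, spectral maps applied to non-odd entrywise images, and arbitrary choices of basis inside a repeated singular space. The constants are not optimized, and the bound is below $1$ only in dimensions far beyond those of current models. Theorems 3.1 and 3.3 are the statements that apply at realistic sizes.

## 5. Upper Bounds and Principal Component Pursuit

By duality, $\mathrm{OPT}_c(G)$ is the minimum of
$$\Phi(B)=\|G-B\|_1+c\|B\|_* .$$
For $m=n$ and $c=\sqrt n$, this is principal component pursuit with the standard weight of Candès et al. (2011). The primal–dual method of Chambolle and Pock (2011), started at $X_0=B_0=0$, reads
$$
\begin{aligned}
X_{i+1}&=\operatorname{clip}^{\rm cw}_1\big(X_i+(G-B_i)/\tau\big),\\
Y_i&=B_i+\tau(2X_{i+1}-X_i),\\
B_{i+1}&=Y_i-\operatorname{clip}^{\rm sp}_{\tau c}(Y_i).
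\end{aligned}\tag{4}
$$
The averages $\bar X_K,\bar B_K$ of iterates $1,\dots,K$ lie in $\mathcal R_{2K}(G)$. Parts (ii) and (iii) below specialize the usual ergodic bound for this method.

**Proposition 5.1.** *Let $G\ne0$ and $1\le c\le\sqrt{mn}$.*

*(i) Some $X\in\mathcal R_1(G)$ has quality at least $1/\omega$.*

*(ii) If $\tau=\mathrm{OPT}_c(G)/(c^2\sqrt q)$ and $K>2\sqrt q$, then $\rho_c(G,\bar X_K)\ge1-2\sqrt q/K$.*

*(iii) If $B^\star\ne0$ minimizes $\Phi$ and $\tau=\|B^\star\|_F/\sqrt{mn}$, then*
$$\Phi(\bar B_K)-\Phi(B^\star)\le2\sqrt{mn}\,\|B^\star\|_F/K.$$

Theorem 4.1 and part (i) give a dichotomy. Over any family of triples $(m,n,c)$, a bounded number of rounds guarantees a quality bounded away from zero if and only if $\omega$ is bounded. In that case one round is enough.

The same construction shows that (iii) is tight.

**Theorem 5.2.** *For every $k\ge1$, there are $n=2^{O(\log^2(k+1))}$ and $G\in\mathbb R^{n\times n}$ with the following property for $c=\sqrt n$. The function $\Phi$ has a minimizer $B^\star\neq0$ such that every $B\in\mathcal R_k(G)$ satisfies*
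$$\Phi(B)\ge2\Phi(B^\star)\qquad\text{and}\qquad\Phi(B)-\Phi(B^\star)\ge\frac{n\|B^\star\|_F}{8(k+1)} .$$

Thus momentum, learned thresholds and nonconvex shrinkage functions cannot improve the bound in (iii) by more than a constant factor uniformly over dimensions.

## 6. Conclusion

A single spectral clipping handles the Frobenius regularizer exactly. For the $\ell_\infty$ regularizer, polylogarithmically many rounds of odd coordinate-wise and spectral operations do not even give a constant-factor worst-case approximation. Open questions include: 1) closing the gap between $2^{\Omega(\sqrt{\log n})}$ and $O(\sqrt n)$ rounds; 2) extending the lower bound to non-odd entrywise maps; and 3) identifying properties of practical gradients under which one pass has good quality.

## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
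- Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Candès, E., Li, X., Ma, Y., and Wright, J. Robust principal component analysis? J. ACM, 2011.
- Chambolle, A. and Pock, T. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.
- Donoho, D. and Stark, P. Uncertainty principles and signal recovery. SIAM J. Appl. Math., 1989.
- Gupta, V., Koren, T., and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.
- Ishai, Y. and Kushilevitz, E. Randomizing polynomials: A new representation with applications to round-efficient secure computation. FOCS, 2000.
- Jiang, X., Semenov, A., and Stich, S. U. Enhancing LLM training via spectral clipping. arXiv:2603.14315, 2026.
- Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. 2024.
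- Lichter, M., Ponomarenko, I., and Schweitzer, P. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS, 2019.
- Liu, Z., Wang, M., and Luo, L. Musec: Momentum spectral clipping for stable Muon-type training. arXiv:2609.11655, 2026.
- MacWilliams, F. J. and Sloane, N. J. A. *The Theory of Error-Correcting Codes*. 1977.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. 2004.
- Ouyang, Y. and Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.
- Qian, C. and Morris, C. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.
- Smirnova, M. and Kravatskiy, A. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.
- Valiant, L. Completeness classes in algebra. STOC, 1979.
- Wang, Z., Shen, Y., and Zhang, H. OLion: Approaching the Hadamard ideal by intersecting spectral and ℓ∞ implicit biases. arXiv:2602.01105, 2026.
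- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Yukhimchuk, A., Kolar, M., Takáč, M., and Choudhury, S. Gradient clipping beyond vector norms: A spectral approach for matrix-valued parameters. arXiv:2605.11838, 2026.

# Appendix

## A. More Related Work

**Spectral Clipping and Hybrid Optimizers.** Yukhimchuk et al. (2026) analyze spectral clipping of gradients under heavy-tailed noise. Liu et al. (2026) place the clipping inside the momentum recursion. Wang et al. (2026) prove convergence of OLion under a diagonal-isotropy assumption on the gradient. We make no structural assumption on the gradient.

**Oracle Lower Bounds.** Chain arguments are classical (Nesterov, 2004). Woodworth and Srebro (2016) treat proximal oracles, and Ouyang and Xu (2021) prove $\Omega(1/k)$ bounds for bilinear saddle-point problems. Their hard functions and operators are built for the purpose, so these results do not apply to the fixed pair of norms in (2).

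**Connection to Graph Refinement.** Definition 2.1 is a signed, rectangular relative of walk refinement, whose worst-case iteration number is linear (Lichter et al., 2019). That result concerns exact stabilization and gives no approximation gap. Qian and Morris (2026) relate refinement procedures to the solution of semidefinite programs.

**Ingredients of the Construction.** The functions $z_{a,b}$ in Section E.1 are modulated indicators of cosets, familiar as extremizers of the discrete uncertainty principle (Donoho and Stark, 1989). Lemma C.2 is the classical encoding of an iterated matrix product by a determinant or a rank (Valiant, 1979; Ishai and Kushilevitz, 2000). Lemma C.3 uses the standard Walsh spectrum of a quadratic form (MacWilliams and Sloane, 1977, Chapter 15). We prove the versions that we need.

## B. Basic Definitions

For $\Gamma=\mathbb F_2^D$ and $f:\Gamma\to\mathbb R$, the Fourier transform is
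$$\hat f(\xi)=|\Gamma|^{-1/2}\sum_xf(x)(-1)^{x\cdot\xi}.$$
It is an isometry and is its own inverse. We identify $\mathbb F_2$ with $\{0,1\}$.

**Definition B.1.** A family $(f_i)$ of nonzero functions is *flat*, with *amplitudes* $\theta_i>0$, if the supports are pairwise disjoint and each $f_i$ takes values in $\{0,\pm\theta_i\}$.

## C. Useful Lemmas

**Lemma C.1 (Bordered matrices).** *Let $C\in\mathbb R^{p\times p}$ have all row and column sums equal to $\tau$. Let $\epsilon\in\{0,1\}$ satisfy $\epsilon\tau<p$, and set*
$$S=\begin{pmatrix}\epsilon&\mathbf 1^T\\ \mathbf 1&C\end{pmatrix},\qquad T=\begin{pmatrix}\epsilon&\sqrt p\\ \sqrt p&\tau\end{pmatrix}.$$
*Let $\mu>0>-\nu$ be the eigenvalues of $T$. Then $\mu$ and $\nu$ are singular values of $S$, and every singular value map satisfies*
$$h(S)_{11}=\frac{(\nu+\epsilon)h(\mu)-(\mu-\epsilon)h(\nu)}{\mu+\nu}.$$

*Proof.* The plane spanned by $e_1$ and $(0,\mathbf 1)/\sqrt p$ is invariant under $S$ and $S^T$, and $S$ acts on it as $T$. Hence $h(S)$ acts on it as $h(T)$, which has the eigenvectors of $T$ and the eigenvalues $h(\mu)$ and $-h(\nu)$.

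Let $w_+,w_-$ be the squared components of $e_1$ along these eigenvectors. They satisfy $w_++w_-=1$ and $w_+\mu-w_-\nu=\epsilon$. Solving for $w_\pm$ gives the formula. ∎

**Lemma C.2 (Products as coranks).** *Let $\pi(x)=L_1(x)\cdots L_e(x)\in\mathbb F_2$ with $e\ge2$. Suppose that $L_i(x)\in\mathbb F_2^{m_{i-1}\times m_i}$ is affine in $x$ and that $m_0=m_e=1$. Let $A^\circ(x)$ be the coefficient matrix of the system*
$$\zeta_{i-1}+L_i(x)\zeta_i=0\quad(i=1,\dots,e),\qquad \zeta_e:=\zeta_0 .$$
*Then $A^\circ$ is affine and square of size $m_0+\dots+m_{e-1}$, and $\dim\ker A^\circ(x)=\pi(x)$.*

*Proof.* The equations for $i=e,\dots,2$ determine all unknowns from the scalar $\zeta_0$. The first equation then becomes $\zeta_0=\pi(x)\zeta_0$. ∎

The next lemma multiplies amplitudes by $R$ on a prescribed set, while treating all Fourier amplitudes equally.

**Lemma C.3 (Lifting).** *Let $\pi:\Gamma\to\{0,1\}$ and $R=2^t$. Let $A:\Gamma\to\mathbb F_2^{r\times r}$ be affine with $\dim\ker A(x)=t\,\pi(x)$. For $y=(p,p')\in\mathbb F_2^r\times\mathbb F_2^r$, define $\Psi(y)\in\Gamma$ by*
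$$p^TA(x)p'=p^TA(0)p'+x\cdot\Psi(y).$$
*There is a linear isometry $W$ from functions on $\Gamma$ to functions on $\Gamma\times\mathbb F_2^{2r}$ with the following properties.*

*(i) Let $(f_i)$ be flat with amplitudes $\theta_i$, and suppose that $\pi$ has a constant value $\pi_i$ on the support of $f_i$. Then $(Wf_i)$ is flat with amplitudes $2^{-r}R^{\pi_i}\theta_i$.*

*(ii) For every $f$,*
$$\widehat{Wf}(\xi,y)=2^{-r}(-1)^{p^TA(0)p'}\hat f\big(\xi+\Psi(y)\big).$$
*In particular, if $(\hat f_i)$ is flat with amplitudes $\theta_i$, then $(\widehat{Wf_i})$ is flat with amplitudes $2^{-r}\theta_i$.*

*Proof.* Let $\psi_x$ be the Fourier transform of the unit vector $(p,p')\mapsto2^{-r}(-1)^{p^TA(x)p'}$. Set $Wf(x,\cdot)=f(x)\psi_x$. This is a linear isometry.

Summing over $p$ first gives
$$\psi_x(\zeta,\zeta')=2^{-2r}\sum_{p,p'}(-1)^{p^TA(x)p'+p\cdot\zeta+p'\cdot\zeta'}=2^{-r}\sum_{p':\,A(x)p'=\zeta}(-1)^{p'\cdot\zeta'} .$$
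The last sum runs over the empty set or over a coset of $\ker A(x)$. It therefore equals $0$ or $\pm R^{\pi(x)}$, which proves (i).

For (ii), transforming $Wf$ in its second variable gives $2^{-r}f(x)(-1)^{p^TA(0)p'+x\cdot\Psi(y)}$. Transforming in $x$ then gives the formula. ∎

## D. Analysis of Post-Spectral Clipping

### D.1 Proof of Lemma 2.2

We may assume $\delta\le1/2$, since otherwise the claim is trivial. Let $X^\star$ attain $\mathrm{OPT}_c(G)=b$. Then $F^\star\le F(-X^\star)\le-b/2$.

Let $X\in\mathcal V$ be feasible, and put $a=\|X\|_\infty$. Applying the hypothesis to $-X$ gives
$$F(X)\ge-\delta b\max(1,a)+ba^2/2.$$
The right side is at least $-\delta b$ if $a\le1$, and at least $-\delta^2b/2$ otherwise. Hence $F(X)\ge-\delta b\ge2\delta F^\star$. Since $F(0)=0$, this is the claim. ∎

### D.2 Proof of Theorem 3.1

(i) Let $S=\operatorname{sign}G$ have SVD $\sum_i\sigma_iu_iv_i^T$. Then
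$$S-\operatorname{clip}^{\rm sp}_c(S)=SES,\qquad E=\sum_{\sigma_i>c}\frac{\sigma_i-c}{\sigma_i^2}v_iu_i^T .$$
Since $(\sigma-2c)^2\ge0$, we have $\|E\|_2\le1/(4c)$. Rows of $S$ have norm at most $\sqrt n$, and columns have norm at most $\sqrt m$. Hence $\|SES\|_\infty\le\sqrt{mn}/(4c)$. The claim follows from $\langle G,S\rangle=\|G\|_1$.

(ii) Let $p=n-1$, and let $l$ be an integer nearest to $(n+1)/4$. Apply Lemma C.1 with $\epsilon=1$ and a circulant $\pm1$ matrix $C$ with $l$ negative entries in each row. Thus $\tau=p-2l$.

Evaluating $\det T$ and $\det(T-I)$ gives
$$\mu\nu=2l,\qquad(\mu-1)(\nu+1)=p .$$
Put $\theta=(\nu-1)/(\nu+1)$. Eliminating $\mu$ yields
$$(\nu-1)+p\theta/2=2l-(n+1)/2\in[-1,1].$$
The two terms on the left have the same sign. Therefore $\nu\le2$ and $|\theta|\le2/p$, and
$$c^*:=\frac{(\mu-1)\nu}{\nu+1}=\frac p4(1-\theta^2)\ge\frac p4-\frac1p>\frac{n-2}4 .$$

For both clipping rules, $h(\mu)\le c$ and $h(\nu)=c\nu/\tilde c$. Here $\tilde c=\max(c,\nu)$ for hard clipping and $\tilde c=\sqrt{c^2+\nu^2}$ for soft clipping. In the stated ranges, $\tilde c\le(n-2)/4$. Lemma C.1 gives
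$$h(S)_{11}\le\frac{c(\nu+1)}{\mu+\nu}\Big(1-\frac{c^*}{\tilde c}\Big)\le-\gamma c,\qquad\gamma:=\frac{\nu+1}{\mu+\nu}\Big(\frac{4c^*}{n-2}-1\Big)>0 .$$

Take $G=e_1e_1^T+\frac{\gamma}{2n^2}S$. This matrix does not depend on $c$, and $\operatorname{sign}G=S$. Since $\|h(S)\|_\infty\le\|h(S)\|_2\le c$, we obtain $\langle G,h(S)\rangle\le-\gamma c/2<0$. ∎

### D.3 Proof of Theorem 3.3

For $\mu\in\{\nu^2,\nu^3\}$, let $S_\mu$ be the matrix of Lemma C.1 with $\epsilon=0$, $p=\mu\nu$, and a circulant $0/1$ matrix $C$ with row sum $\mu-\nu$. The eigenvalues of $T$ are then $\mu$ and $-\nu$. Also,
$$\|S_\mu\|_1=\mu\nu(\mu-\nu+2)\le\mu^2\nu.$$

Let $H$ be a Hadamard matrix of order $\nu^4$, and set $G=H\oplus S_{\nu^2}\oplus S_{\nu^3}$. All singular values of $H$ equal $\nu^2=c$. Hence $H\oplus0\oplus0$ is feasible, and $\mathrm{OPT}_c(G)\ge\nu^8$.

By scaling $h$, assume that $\|h(G)\|_{(c)}\le1$. By Lemma C.1, the bound $|h(S_\mu)_{11}|\le1$ reads
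$$\Big|\frac{h(\mu)}\mu-\frac{h(\nu)}\nu\Big|\le\frac1\mu+\frac1\nu .$$
The spectral bound gives $|h(\nu^3)|/\nu^3\le1/\nu$. Combining these three inequalities,
$$\frac{h(\nu^2)}{\nu^2}\le\frac3\nu+\frac1{\nu^2}+\frac1{\nu^3}\le\frac4\nu .$$
Therefore
$$\langle G,h(G)\rangle\le\frac4\nu\|H\|_F^2+\|S_{\nu^2}\|_1+\|S_{\nu^3}\|_1\le4\nu^7+\nu^5+\nu^7\le6\nu^7 .$$
Finally, $n\le3\nu^4$ implies $6/\nu\le8n^{-1/4}$. ∎

## E. Analysis of Alternating Methods

### E.1 Proof of Lemma 4.2

For any cyclic sequence of functions $(f_j)$, write $f_j^\pm=(f_j\pm f_{j+1})/2$. We first build a cycle with equal amplitudes. We then lift it twice, once on each side of the Fourier transform.

**Step 1: An unweighted cycle.** Let $M\in\mathbb F_2^{d\times d}$ represent multiplication by a generator of $\mathbb F_{2^d}^\times$. Fix $a_0\ne0$ and put $a_i=M^ia_0$. These vectors are distinct for $i\in\mathbb Z/N\mathbb Z$.

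On $\Gamma_0=\mathbb F_2^d\times\mathbb F_2^d$, define
$$z_{a,b}(u,v)=\mathbb 1[u=a](-1)^{b\cdot v},\qquad\text{so that}\qquad\hat z_{a,b}(\xi,\eta)=(-1)^{a\cdot\xi}\,\mathbb 1[\eta=b].$$
These functions are orthogonal and have squared norm $2^d$. Set $z_{2i}=z_{a_i,a_i}$ and $z_{2i+1}=z_{a_i,a_{i+1}}$.

Let $C=I+M^{-1}$, and define
$$\pi_{\rm cw}(u,v)=\big((I+M)u\big)\cdot v,\qquad\pi_{\rm sp}(\xi,\eta)=(C\eta)\cdot\xi .$$
Since $a_i+a_{i+1}=(I+M)a_i=Ca_{i+1}\neq0$, we have
$$z_{2i}^\pm=z_{2i}\,\frac{1\pm(-1)^{\pi_{\rm cw}}}2,\qquad\hat z_{2i+1}^\pm=\hat z_{2i+1}\,\frac{1\pm(-1)^{\pi_{\rm sp}}}2 .$$
The first pair is supported on $u=a_i$, and the second on $\eta=a_{i+1}$. Hence the families $(z_j^\pm)_{j\text{ even}}$ and $(\hat z_j^\pm)_{j\text{ odd}}$ are flat with amplitude $1$. In each family, the corresponding predicate is $0$ on the supports of the $+$ functions and $1$ on those of the $-$ functions.

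**Step 2: Weights on the Fourier side.** Let $A_1(\xi,\eta)$ be block diagonal with $t$ copies of
$$\begin{pmatrix}1&(C\eta)^T\\ \xi&I_d\end{pmatrix}.$$
Its size is $r_1=t(d+1)$. By Lemma C.2, its kernel has dimension $t\,\pi_{\rm sp}$. Let $W_1$ and $\Psi_1$ be given by Lemma C.3.

We need $\Psi_1$ explicitly. For $y=(p,p')$, write the $l$-th blocks of $p$ and $p'$ as $(\alpha_l,\mathsf U_l)$ and $(\beta_l,\mathsf V_l)$. Collect them into vectors $\alpha,\beta\in\mathbb F_2^t$ and matrices $\mathsf U,\mathsf V\in\mathbb F_2^{d\times t}$. The part of $p^TA_1p'$ that depends on $(\xi,\eta)$ is
$$\sum_l\big(\beta_l\,\mathsf U_l\cdot\xi+\alpha_l\,\mathsf V_l\cdot C\eta\big).$$
Thus $\Psi_1(y)=(\mathsf U\beta,\ C^T\mathsf V\alpha)$.

Define $g_j$ on $\Gamma_1=\Gamma_0\times\mathbb F_2^{2r_1}$ by $\hat g_j=W_1\hat z_j$. By Lemma C.3(i), the family $(\hat g_j^\pm)_{j\text{ odd}}$ is flat, with amplitude $2^{-r_1}$ for $+$ and $2^{-r_1}R$ for $-$.

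By Lemma C.3(ii), the family $(g_j^\pm)_{j\text{ even}}$ is flat with amplitude $2^{-r_1}$. The same formula shows that the predicate
$$\pi'(u,v,y)=\pi_{\rm cw}\big((u,v)+\Psi_1(y)\big)$$
is $0$ on the supports of its $+$ functions and $1$ on those of its $-$ functions.

**Step 3: Weights on the coordinate side.** Although $\pi'$ has $\Theta(dt)$ variables, it is a product of four affine matrices whose dimensions are only $O(d+t)$:
$$\pi'=\begin{pmatrix}1&\beta^T\end{pmatrix}\cdot\begin{pmatrix}u&\mathsf U\end{pmatrix}^T\cdot\Big[(I+M)^T\begin{pmatrix}v&C^T\mathsf V\end{pmatrix}\Big]\cdot\begin{pmatrix}1\\ \alpha\end{pmatrix}.$$
The inner dimensions are $t+1$, $d$ and $t+1$. Taking $t$ diagonal copies of the matrix from Lemma C.2 gives an affine $A_2$ on $\Gamma_1$. Its size is $r_2=t(d+2t+3)$, and its kernel has dimension $t\,\pi'$.

Let $W_2$ be the corresponding isometry. Put $f_j=W_2g_j$ and $\kappa=2^{-r_1-r_2}$. Lemma C.3(i) applies to the even family, and Lemma C.3(ii) to the odd family. Thus both $(f_j^\pm)_{j\text{ even}}$ and $(\hat f_j^\pm)_{j\text{ odd}}$ are flat, with amplitude $\kappa$ for $+$ and $\kappa R$ for $-$.

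The $f_j$ are defined on a group $\Gamma_2$ of size $2^{2d+2r_1+2r_2}=n_0$. They are orthogonal and have squared norm $2^d$.

**Step 4: Matrices.** For $x,x'\in\Gamma_2$, set $(Z_j)_{x,x'}=f_j(x+x')/\kappa$. These matrices are symmetric and pairwise orthogonal. Moreover, $\|Z_j\|_F^2=n_02^d/\kappa^2=2^{-d}n_0^2$, which proves (a).

Flatness of the even family gives (b). The character $x\mapsto(-1)^{x\cdot\xi}$ is an eigenvector of $Z_j$ with eigenvalue $\sqrt{n_0}\,\hat f_j(\xi)/\kappa$. Hence flatness of the odd family gives (c). ∎

### E.2 Proof of Lemma 4.3

Let $I'$ be the union of the pairs $\{j,j+1\}$ with $j$ even that meet $I$. The space $\mathcal V^s_{I'}$ has a basis $(E_a)$ of Kronecker products of matrices $Z_j^\pm$ with $j$ even. By Lemma 4.2(b), the $E_a$ are ternary and have disjoint supports. If $X^l=\sum_ax^l_aE_a$ and $\phi$ is odd, then applying $\phi$ entrywise gives
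$$\sum_a\phi(x^1_a,\dots,x^p_a)E_a.$$
Thus $\mathrm{Cw}(\mathcal V^s_I)\subseteq\mathcal V^s_{I'}$.

Define $I''$ in the same way with $j$ odd, and let $(F_a)$ be the corresponding basis of $\mathcal V^s_{I''}$. By Lemma 4.2(c), the product $F_aF_{a'}^TF_{a''}$ equals $n_0^sF_a$ if $a=a'=a''$ and vanishes otherwise. Induction on the length of a product gives $\mathrm{Sp}(\mathcal V^s_I)\subseteq\mathcal V^s_{I''}$.

Both $I'$ and $I''$ are contained in $I+\{-1,0,1\}$. ∎

### E.3 Proof of Theorem 4.1

Set
$$d=\lceil\log(k+3)\rceil,\qquad t=3d+3,\qquad s=\Big\lfloor\frac{\log\omega}{60d^2}\Big\rfloor .$$
Since $2^d\le2(k+2)$, we have $2\cdot2^{-ds}\le4(k+2)\,\omega^{-1/(60d)}$. It therefore suffices to bound the quality by $2\cdot2^{-ds}$. This is trivial if $s=0$, so assume $s\ge1$.

Apply Lemma 4.2. As $d\ge2$,
$$\log n_0=48d^2+110d+60\le120d^2.$$
Hence $n_1:=n_0^s\le\omega^2$. We first treat $n_1\times n_1$ matrices, with
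$$c_1=\sqrt{n_1},\qquad G_1=(Z_0^+)^{\otimes s}.$$

**The optimal value.** Represent $X=\sum x_{j_1\dots j_s}Z_{j_1}\otimes\dots\otimes Z_{j_s}$ by its coefficient tensor $x$. Expand $X$ in the two bases from Section E.2. As in (3), $\|X\|_\infty$ is the largest value of
$$\big|(\ell_{j_1}^\pm\otimes\dots\otimes\ell_{j_s}^\pm)(x)\big|$$
over even $j_1,\dots,j_s$ and all choices of signs. Likewise, $\|X\|_2/c_1$ is the largest value over odd indices.

By Lemma 4.2(a),
$$\langle G_1,X\rangle=(\Lambda/2)^s\,(\ell_0^+)^{\otimes s}(x).$$
The constant tensor $x\equiv2^{-s}$ is feasible, so $\mathrm{OPT}_{c_1}(G_1)\ge(\Lambda/2)^s$.

**The value after $k$ rounds.** By Lemma 4.3, $\mathcal R_k(G_1)\subseteq\mathcal V^s_I$ for $I=\{-k,\dots,k+1\}$. Since $N\ge k+2$, neither $-k-1$ nor $k+2$ belongs to $I$ modulo $2N$. On vectors supported in $I$, telescoping gives
$$\ell_0^+=\frac1R\sum_{j=1}^{k+1}\big(\ell_j^--\ell_{-j}^-\big)=:\ell_{\rm ev}+\ell_{\rm od},$$
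where $\ell_{\rm ev}$ and $\ell_{\rm od}$ collect the terms with even and odd $j$.

Define the *even cost* of a functional on $\mathbb R^I$ as the least $\ell_1$ norm of the coefficients in a representation by the restrictions of $\ell_j^\pm$ with $j$ even. Define the *odd cost* similarly. If $X\in\mathcal V_I^s$ and $\|X\|_{(c_1)}\le1$, then a tensor product of $s$ functionals, evaluated at $x$, is bounded in absolute value by the product of their even costs. It is also bounded by the product of their odd costs.

Let $\varepsilon=(k+2)/R\le2^{-2d-3}$. The even cost of $\ell_{\rm ev}$ and the odd cost of $\ell_{\rm od}$ are at most $\varepsilon$. The functional $\ell_0^+$ has even cost at most $1$. Its odd cost is at most $1+1/R$, because
$$\ell_0^+=\tfrac12(\ell_{-1}^++\ell_1^+)+\tfrac1{2R}(\ell_1^--\ell_{-1}^-).$$
By subtraction, the even cost of $\ell_{\rm od}$ and the odd cost of $\ell_{\rm ev}$ are at most $2$.

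Expand $(\ell_{\rm ev}+\ell_{\rm od})^{\otimes s}$ into $2^s$ terms. For a term with at least $s/2$ factors $\ell_{\rm ev}$, use even costs. For every other term, use odd costs. Each term is then at most $(2\varepsilon)^{s/2}$ in absolute value. Therefore
$$\rho_{c_1}(G_1,X)\le(8\varepsilon)^{s/2}\le2^{-ds}\qquad\text{for all }X\in\mathcal R_k(G_1). \tag{5}$$

**General shapes and thresholds.** We have $n_1\le\min(q,c^2,mn/c^2)$. Choose powers of two $m'\le m/n_1$ and $n'\le n/n_1$, both at least $1$, whose product is largest subject to $m'n'\le c^2/n_1$.

If one of them can be doubled within its own bound, then $m'n'>c^2/(2n_1)$. Otherwise $m'n'>mn/(4n_1^2)\ge c^2/(4n_1)$. In both cases,
$$c':=\sqrt{n_1m'n'}\in[c/2,c].$$

Let $\iota(X)$ be the Kronecker product of $X$ with the $m'\times n'$ all-ones matrix, padded with zeros to size $m\times n$. Set $G=\iota(G_1)$, which is ternary. The map $\iota$ commutes with odd entrywise maps, and
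$$\iota(X)\iota(Y)^T\iota(Z)=m'n'\,\iota(XY^TZ).$$
Hence $\mathcal R_k(G)=\iota(\mathcal R_k(G_1))$.

The map $\iota$ multiplies inner products by $m'n'$ and satisfies $\|\iota(X)\|_{(c')}=\|X\|_{(c_1)}$. Thus (5) holds with $(G,c')$ in place of $(G_1,c_1)$. Finally, $\|\cdot\|_{(c)}\le\|\cdot\|_{(c')}\le2\|\cdot\|_{(c)}$. For every $X\in\mathcal R_k(G)$, we conclude that
$$\langle G,X\rangle\le2^{-ds}\,\mathrm{OPT}_{c'}(G)\|X\|_{(c')}\le2\cdot2^{-ds}\,\mathrm{OPT}_c(G)\|X\|_{(c)} .\qquad∎$$

## F. Analysis of the Upper Bounds and the Dual Problem

### F.1 Proof of Proposition 5.1

Write $\mathrm{OPT}=\mathrm{OPT}_c(G)$, and let $X^\star$ attain it. Then $\|X^\star\|_F\le c\sqrt q$.

(i) We give three feasible matrices in $\mathcal R_1(G)$.

- The polar factor of $G$ has value $\|G\|_*\ge\mathrm{OPT}/c$.
- The matrix $\frac c{\sqrt{mn}}\operatorname{sign}G$ has value $\frac c{\sqrt{mn}}\|G\|_1\ge\frac c{\sqrt{mn}}\mathrm{OPT}$.
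- The maximum over $\{\|X\|_\infty\le1,\ \|X\|_F\le c\}$ is attained by $\operatorname{sign}G$ or by $\operatorname{clip}^{\rm cw}_1(aG)$ for some $a>0$. This set contains $X^\star/\sqrt q$, so the value is at least $\mathrm{OPT}/\sqrt q$.

The best of the three has quality at least $1/\omega$.

For (ii) and (iii), let $\mathcal L(X,B)=\langle G-B,X\rangle+c\|B\|_*$. Fix $X$ with $\|X\|_\infty\le1$ and any $B$. Put $T_i=B_i-\tau X_i$ and $T=B-\tau X$.

In (4), $X_{i+1}$ is a projection onto the unit cube, and $B_{i+1}$ is the proximal point of $\tau c\|\cdot\|_*$ at $Y_i$. Their optimality conditions give
$$\langle G-B_{i+1},X-X_{i+1}\rangle\le\langle T_i-T_{i+1},X-X_{i+1}\rangle,$$
$$\langle B-B_{i+1},X_{i+1}\rangle+c\|B_{i+1}\|_*-c\|B\|_*\le\tfrac1\tau\langle T_i-T_{i+1},B_{i+1}-B\rangle .$$
Adding them,
$$\mathcal L(X,B_{i+1})-\mathcal L(X_{i+1},B)\le\tfrac1\tau\langle T_i-T_{i+1},T_{i+1}-T\rangle\le\frac{\|T_i-T\|_F^2-\|T_{i+1}-T\|_F^2}{2\tau}.$$
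Summing over $i$ and using convexity, we obtain
$$\mathcal L(X,\bar B_K)-\mathcal L(\bar X_K,B)\le\frac{\|B-\tau X\|_F^2}{2\tau K}. \tag{6}$$

(ii) Take $X=X^\star$, so that $\mathcal L(X,\bar B_K)\ge\mathrm{OPT}$. Let $e=\max(\|\bar X_K\|_2/c-1,0)$. If $e=0$, take $B=0$. Otherwise take $B=(\mathrm{OPT}/c)\,uv^T$, where $u,v$ are top singular vectors of $\bar X_K$.

In both cases $\mathcal L(\bar X_K,B)=\langle G,\bar X_K\rangle-e\,\mathrm{OPT}$ and $\|B-\tau X\|_F\le2\,\mathrm{OPT}/c$. Then (6) gives
$$\langle G,\bar X_K\rangle\ge(1+e-2\sqrt q/K)\,\mathrm{OPT}.$$
The claim follows from $\|\bar X_K\|_{(c)}\le1+e$.

(iii) Take $X=\operatorname{sign}(G-\bar B_K)$ and $B=B^\star$. The left side of (6) is at least $\Phi(\bar B_K)-\Phi(B^\star)$. Moreover, $\|B-\tau X\|_F\le2\|B^\star\|_F$, which gives the bound. ∎

### F.2 Proof of Theorem 5.2

Apply Lemma 4.2 with $d=\lceil\log(2k+3)\rceil$ and $t=d+1$, and put $n=n_0$. Then
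$$N\ge2k+2,\qquad R>2N,\qquad 2^{d+1}\le8(k+1),\qquad \log n=O(d^2).$$
Define
$$G=Z_0-Z_N=2R\sum_{j=0}^{N-1}Z_j^-,\qquad B^\star=2R\sum_{\substack{0\le j<N\\ j\text{ odd}}}Z_j^- .$$

**$B^\star$ is a minimizer.** We have $\|Z_j^-\|_F^2=\Lambda/(2R^2)$. By Lemma 4.2, this number equals $\|Z_j^-\|_1$ for even $j$ and $c\|Z_j^-\|_*$ for odd $j$. Hence
$$\Phi(B^\star)\le N\Lambda/R\le\Lambda/2.$$

Let $x_j=(N/2-|j|)/R$ for $|j|\le N$, viewed as a vector on $\mathbb Z/2N\mathbb Z$. By (3), $X=\sum_jx_jZ_j$ is feasible, and $\langle G,X\rangle=N\Lambda/R$. Weak duality shows that $B^\star$ is optimal. Also, $\|B^\star\|_F^2=(N-1)\Lambda\le n^2$.

**The value after $k$ rounds.** Let $I_1=\{-k,\dots,k\}$ and $I_2=N+I_1$. By Lemma 4.3, every $B\in\mathcal R_k(G)$ lies in $\mathcal V^1_{I_1\cup I_2}$. Since $N\ge2k+2$, no pair $\{j,j+1\}$ meets both intervals.

Let $\epsilon_j$ be $+1$ if this pair meets $I_1$, $-1$ if it meets $I_2$, and $0$ otherwise. Set
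$$X^{\rm cw}=\sum_{j\text{ even}}\epsilon_jZ_j^+,\qquad X^{\rm sp}=\sum_{j\text{ odd}}\epsilon_jZ_j^+ .$$
Then $\|X^{\rm cw}\|_\infty\le1$ and $\|X^{\rm sp}\|_2\le c$. In the basis $(Z_j)$, both matrices have coefficient $1/2$ on $I_1$ and $-1/2$ on $I_2$. Hence $\langle B,X^{\rm cw}\rangle=\langle B,X^{\rm sp}\rangle$, and
$$\Phi(B)\ge\langle G-B,X^{\rm cw}\rangle+\langle B,X^{\rm sp}\rangle=\langle G,X^{\rm cw}\rangle=\Lambda\ge2\Phi(B^\star).$$
It follows that
$$\Phi(B)-\Phi(B^\star)\ge\frac\Lambda2=\frac{n^2}{2^{d+1}}\ge\frac{n\|B^\star\|_F}{8(k+1)} .\qquad∎$$
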